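# Weak Convergence from Balls and Their Limits in Separable Banach Spaces

Claude

*Autonomous unpublished manuscript*

*Abstract:* Let $P_n,P$ be Borel probabilities on a separable Banach space. We show that $P_n$ converges weakly to $P$ if and only if the law of $\|x-c\|$ converges uniformly in the center $c$, in the dual Lipschitz metric. It is also equivalent that the law of each normalized distance function, and of each pointwise limit of such functions, converge. Neither tightness nor moments are assumed. The modulus in the uniform statement depends on a tightness bound for $P$, but not on the space. In weakly sequentially complete spaces, smooth spaces, $c_0$ and $C(K)$, convergence on each $P$-continuity ball already suffices; for arbitrary spaces this last question is left open.

*Key words and phrases:* Weak convergence, Pólya class, measures agreeing on balls, metric functional, Choquet's theorem, dual Lipschitz metric.

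## 0. Foreword

Bickel and Millar (1992) ask when convergence of integrals over a test class $\mathbf F^*$ forces uniform convergence over a class $\mathbf F$. Their model is Pólya's theorem, in which the tests are the values of a distribution function. In their Banach space examples, however, weak convergence is a hypothesis. To remove it one needs a substitute for the distribution function. Linear functionals will not do, since convergence of their laws does not give tightness.

The natural candidate is the table of probabilities of balls. Let $P_n,P$ be Borel probabilities on a separable Banach space $X$. Does

$$P_n\{\|x-c\|\le r\}\to P\{\|x-c\|\le r\}\quad\text{whenever } P\{\|x-c\|=r\}=0 \tag{0.1}$$

imply

$$\sup\Big\{\Big|\int\varphi\,dP_n-\int\varphi\,dP\Big| : |\varphi|\le1,\ \operatorname{Lip}\varphi\le1\Big\}\to0\,? \tag{0.2}$$

For a constant sequence this is the theorem of Preiss and Tišer (1991). For a general sequence, tightness has to be extracted from tests that look at one center at a time.

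We prove three results, none of which needs a moment condition.

* In every $X$, (0.2) follows once the class of balls is enlarged by its limits. In particular, it follows from uniform convergence over all balls (Theorem 2.1).
* Condition (0.1) alone suffices in every weakly sequentially complete $X$, and under several other conditions (Theorem 2.2).
* The Preiss–Tišer theorem is stable, with a modulus that depends only on a tightness bound for one of the two measures. It does not depend on the norm or the dimension (Theorem 3.1).

We do not settle whether (0.1) alone suffices for every $X$ and every $P$. Section 4 gives applications, among them an analogue of Pólya's theorem in uniformly convex spaces.

## 1. Background

Spaces are real, separable and nonzero, and $R^d$ carries the maximum norm. Write $P\varphi=\int\varphi\,dP$ and $d_c(x)=\|x-c\|$. On any metric space, BL is the class of functions with $|\varphi|\le1$ and $\operatorname{Lip}\varphi\le1$. The metric

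$$\beta(P,Q)=\sup_{\varphi\in\mathrm{BL}}|P\varphi-Q\varphi|$$

metrizes weak convergence, which is denoted by $\Rightarrow$. When $P,Q$ are understood and $T$ is a map, put $\beta[T]=\beta(PT^{-1},QT^{-1})$. Define

$$\rho(P,Q)=\sup_{c\in X}\beta[d_c],\qquad D(P,Q)=\sup_{\text{closed balls }B}|P(B)-Q(B)|. \tag{1.1}$$

For every $L>0$,

$$\rho\le\beta,\qquad \rho\le(2L+2)D+4P\{\|x\|>L\}. \tag{1.2}$$

For the second bound, make a test function on the line constant on each side of $[\|c\|-L,\|c\|+L]$ and integrate by parts.

### A. Historical results

(A.1) **Measures that agree on balls.** Davies (1971) constructed two different probabilities on a compact metric space that agree on all balls. Our results therefore have no analogue in general metric spaces. Hoffmann-Jørgensen (1975) proved uniqueness in a large class of Banach spaces, and Preiss and Tišer (1991) proved it in all separable ones. We borrow from Preiss and Tišer the passage from large balls to cones and then to Fourier transforms. For recent work on uniqueness in metric spaces, see van Delft (2026).

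(A.2) **Criteria for weak convergence.** The classical criterion tests all finite intersections of balls (Billingsley (1968), Section 2). Grinblat (1977) showed that, for a suitable equivalent norm on $C[0,1]$, it suffices to test the joint laws of the norm and finitely many coordinates. Inequality (2.7) below is in the same spirit. Here, however, the norm is prescribed and no joint law is given.

(A.3) **Uniformity.** Billingsley and Topsøe (1967) characterized the classes over which weak convergence is uniform. Topsøe (1976) and Aniszczyk (1977) studied this question for balls. These results start from weak convergence, which is our conclusion.

### B. Statistical uses

Ball probabilities underlie the ball divergence (Pan et al. (2018)), metric distribution functions (Wang et al. (2021)) and distance profiles (Dubey, Chen and Müller (2024)). A uniqueness theorem says that a discrepancy of this kind vanishes only when two laws coincide. For consistency of estimates, or uniform power of tests, one needs to know that a small discrepancy makes the laws close. We prove this for $\rho$ and $D$.

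### C. Tools from convexity

The dual unit ball $B^*$ always carries the weak* topology, in which it is compact and metrizable. A *face* is a nonempty convex subset $G$ that contains every segment of $B^*$ having an interior point in $G$. For $U\subset B^*$ put

$$h_U(x)=\sup_{g\in U}g(x),\qquad \operatorname{osc}(x,U)=h_U(x)+h_U(-x).$$

We use Choquet's theorem: each point of a compact convex subset of $B^*$ is the barycenter of a probability carried by the extreme points of that subset. See Phelps (2001).

## 2. Conditions for Weak Convergence

### (i) Balls and their limits

Let $\mathbf H$ be the class of pointwise limits of sequences $\|\cdot-c_j\|-\|c_j\|$. These are the horofunctions, or metric functionals, of $X$ (see Karlsson (2021)). Their sublevel sets include all balls. If $h\in\mathbf H$ and $z\in X$, then $h(\cdot-z)-h(-z)\in\mathbf H$. By dominated convergence,

$$\beta[h(\cdot-z)]\le\rho(P,Q),\qquad h\in\mathbf H,\ z\in X. \tag{2.1}$$

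**Theorem 2.1.** *Let $P_n,P$ be Borel probabilities on a separable Banach space. The following are equivalent.*

(a) $\beta(P_n,P)\to0$.

(b) $\rho(P_n,P)\to0$.

(c) $P_nh^{-1}\Rightarrow Ph^{-1}$ *for each* $h\in\mathbf H$.

*Thus $\rho$ metrizes weak convergence, and $D(P_n,P)\to0$ implies $P_n\Rightarrow P$.*

Balls will control the linear functionals that lie in finite dimensional faces of $B^*$. These functionals are weak* dense, but density is not enough without tightness. The key point is that every functional is an *average* of such functionals, all of them close to it under $P$.

The first lemma is a form of the envelope argument of Choquet theory.

**Lemma 2.1.** *Let $G$ be a closed face of $B^*$, let $V\supset G$ be open in $B^*$, and let $\epsilon,L>0$. There are $c\in X$, $b\in R$ and an open $U\supset G$ such that $a=d_c-b$ satisfies*

$$a(x)\ge h_U(x)-\epsilon\ \text{ for all }x,\qquad a(x)\le h_V(x)\ \text{ for }\|x\|\le L. \tag{2.2}$$

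*Consequently $h_G\in\mathbf H$.*

**Proof.** If $V=B^*$, take $a=d_0$ and $U=B^*$. Otherwise, cover $B^*\setminus V$ by finitely many compact convex subsets of $B^*\setminus G$. Their convex hull $J$ is compact. It misses $G$, because the complement of a face is convex.

The convex hull $S$ of $(B^*\times\{0\})\cup(J\times\{2L\})$ is compact. Since $G$ is a face, $S$ misses $G\times\{\epsilon\}$. Separate these two sets strictly. As $G\times\{0\}\subset S$, the separating hyperplane is the graph of a function $\ell(g)=b+g(c)$ satisfying

$$\ell>0\text{ on }B^*,\qquad \ell>2L\text{ on }B^*\setminus V,\qquad \ell<\epsilon\text{ on }G.$$

Put $U=\{\ell<\epsilon\}$. We have $a(x)=\sup_{g\in B^*}(g(x)-\ell(g))$, which gives the first inequality. If $\|x\|\le L$, the terms with $g\notin V$ are at most $-L\le h_V(x)$. This gives the second.

Now let $V\downarrow G$, $\epsilon\downarrow0$ and $L\uparrow\infty$ along a sequence. Then $a\to h_G$ pointwise, so $d_c-\|c\|=a-a(0)\to h_G$. ∎

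An *$m$-face* is a closed face whose affine hull has dimension at most $m$ and does not contain $0$. Put

$$\Gamma_m=\{tg: 0\le t\le1,\ g\text{ lies in an }m\text{-face}\}.$$

For $f\in B^*$ and a subspace $E\subset X$, put $K(f,E)=\{g\in B^*:g=f\text{ on }E\}$. The next observation goes back to Dubins (1962).

**Lemma 2.2.** *If $\dim E\le m$, every extreme point $g$ of $K(f,E)$ lies in $\Gamma_m$. If also $E\ne X$, then $g$ is a relative interior point of an $m$-face.*

**Proof.** For $\|g\|=1$, let $N_g$ consist of the $v\in X^*$ such that $g\pm sv\in B^*$ for some $s>0$. This is a linear subspace not containing $g$.

If $N_g$ is finite dimensional, then $g$ is a relative interior point of $G=B^*\cap(g+N_g)$. To see that $G$ is a face, let $g_3\in G$ be interior to a segment $[g_1,g_2]\subset B^*$. Write $g=tg_3+(1-t)g_4$ with $g_4\in G$ and $0<t<1$. Then $g_1-g_2\in N_g$, so $g_1,g_2\in G$.

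Suppose $E\neq X$ and $g$ is extreme in $K(f,E)$. Then $\|g\|=1$, since otherwise $g$ could be moved both ways along $E^\perp$. Also $N_g\cap E^\perp=\{0\}$, so $\dim N_g\le m$. If $E=X$, write $g=tg_0$ with $\|g_0\|=1$ and use $\dim X^*\le m$. ∎

Let $\mathbf A_d$ be the family of compact convex subsets of $\{a\in[-1,1]^d:\sum a_i=1\}$ that contain the $d$ unit vectors. For $A\in\mathbf A_d$ put $H_A(u)=\max_{a\in A}a\cdot u$.

**Lemma 2.3.** *Let $\mu_n,\nu_n$ be tight sequences of probabilities on $R^d$, and let $A_n\in\mathbf A_d$. Suppose that, for each $z\in R^d$, the $\beta$-distance between the laws of $H_{A_n}(\cdot-z)$ under $\mu_n$ and $\nu_n$ tends to $0$. Then $\beta(\mu_n,\nu_n)\to0$.*

**Proof.** By passing to subsequences, assume that $\mu_n\Rightarrow\mu$, $\nu_n\Rightarrow\nu$, and $A_n\to A\in\mathbf A_d$ in the Hausdorff metric. We must show that $\sigma=\mu-\nu$ is zero.

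Since $H_{A_n}\to H_A$ uniformly on bounded sets, $H_A(\cdot-z)$ has the same law under $\mu$ and $\nu$. Hence $\sigma*\chi=0$, where $\chi$ is the indicator of the cone $\{u:H_A(-u)\le0\}$. This cone lies in $[0,\infty)^d$ and has $(1,\dots,1)$ in its interior.

Suppose $\hat\sigma(t_0)\ne0$. Wiener's theorem (Rudin (1991), Theorem 9.3) says that if $k\in L^1$ and $k*\chi=0$, then the distribution $\hat\chi$ is supported in $\{\hat k=0\}$. Take for $k$ the convolution of $\sigma$ with a Gaussian density. It follows that $\hat\chi$ vanishes near $t_0$.

Choose a nonzero Schwartz function $\psi$ with $\hat\psi$ supported in a sufficiently small ball about $0$. Then the Fourier transform $F$ of $\chi\psi$ vanishes on an open box. The function $\chi\psi$ is integrable and supported in $[0,\infty)^d$. So, in each variable separately, $F$ is the continuous boundary value of an analytic function on a half-plane. Such a function is zero if it vanishes on a boundary interval. Applying this one coordinate at a time gives $F\equiv0$.

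Thus $\psi$ vanishes on the interior of the cone. This is impossible, because $\psi$ is real analytic. ∎

To apply the lemma to an $m$-face $G$, choose from $G$ a basis $g_1,\dots,g_d$ of its span with maximal absolute determinant. Here $d\le m+1$. By Cramer's rule, the coordinate vectors of the points of $G$ form a set $A\in\mathbf A_d$. The map $\pi=(g_1,\dots,g_d)$ sends $X$ onto $R^d$, and

$$\|\pi x\|\le\|x\|,\qquad h_G=H_A\circ\pi,\qquad \beta[tg]\le d\,\beta[\pi]\quad(g\in G,\ 0\le t\le1). \tag{2.3}$$

Call a finite set an *$\epsilon$-net for $P$* if its closed $\epsilon$-neighborhood has probability at least $1-\epsilon$. Such nets exist for all $\epsilon>0$. Given $P,Q$ and $f\in B^*$, put

$$q(f)=P(|f|\wedge1),\qquad p(f)=\int\fr{|f(x)|}{1+\|x\|}\,Q(dx). \tag{2.4}$$

By dominated convergence, $q(f)$, $p(f)$ and $\beta[f]$ are continuous on $B^*$.

**Lemma 2.4.** *Let $c_1,\dots,c_N$ be an $\epsilon$-net for $P$, with span $E$.*

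(a) *If $f\in B^*$ is the barycenter of a probability $\nu$ on $K(f,E)$, then*

$$p(f)\le q(f)+3\epsilon+\int\beta[g]\,\nu(dg). \tag{2.5}$$

(b) *If $f,g\in B^*$, $k=(f-g)/2$ and $L>0$, then*

$$\beta[f]\le\beta[g]+2q(k)+2(1+L)p(k)+2Q\{\|x\|>L\}. \tag{2.6}$$

*If $g\in K(f,E)$, then $q(k)\le2\epsilon$.*

(c) *Let $z_1,\dots,z_M$ be an $(\epsilon/N)$-net for $P$. Choose $f_{ij}\in B^*$ with $f_{ij}(z_j-c_i)=\|z_j-c_i\|$, and let $T=(f_{ij}):X\to R^{NM}$. Then*

$$\beta(P,Q)\le8\epsilon+\sum_{i=1}^N\beta[d_{c_i}]+(N+1)\beta[T]. \tag{2.7}$$

**Proof.** For $g\in K(f,E)$ we have $|g(x)-f(x)|\le2\operatorname{dist}(x,E)$. Hence $q(g)\le q(f)+3\epsilon$ and $q(k)\le2\epsilon$.

By Fubini's theorem, $p(f)\le\int p(g)\,\nu(dg)$. Also $p(g)\le Q(|g|\wedge1)\le q(g)+\beta[g]$. This proves (a).

For (b), use $|\psi(f)-\psi(g)|\le2(|k|\wedge1)$ for $\psi\in\mathrm{BL}$, and split the $Q$-integral at $\|x\|=L$.

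For (c), put $\gamma=\epsilon/N$ and

$$s_i(x)=0\vee\max_jf_{ij}(x-c_i),\qquad \Delta_i=(d_{c_i}\wedge2)-(s_i\wedge2).$$

Then $0\le\Delta_i\le2$, and $\Delta_i\le2\gamma$ within distance $\gamma$ of any $z_j$. So $P\Delta_i\le4\gamma$. Since $(s_i\wedge2)-1$ is a BL function of $T$,

$$Q\Delta_i\le4\gamma+\beta[d_{c_i}]+\beta[T].$$

For $\varphi\in\mathrm{BL}$ define

$$\varphi^*=1\wedge\min_i(\varphi(c_i)+d_{c_i}),\qquad \varphi_*=1\wedge\min_i(\varphi(c_i)+s_i).$$

We have $\varphi\le\varphi^*$ and $P\varphi^*\le P\varphi+4\epsilon$. We also have $0\le\varphi^*-\varphi_*\le\sum\Delta_i$, and $\varphi_*$ is a BL function of $T$. Therefore

$$Q\varphi\le Q\varphi_*+\sum Q\Delta_i\le P\varphi+4\epsilon+\beta[T]+\sum Q\Delta_i.$$

Apply this to $\pm\varphi$. ∎

**Proof of Theorem 2.1.** By (1.2) and (2.1), it remains only to show that (c) implies (a). Write $\beta_n[\cdot]$ and $p_n$ for the quantities formed with $Q=P_n$. Since $d_0\in\mathbf H$, the laws of the norm are tight.

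Lemmas 2.1 and 2.3, together with (2.3), give $\beta_n[g]\to0$ for every $g\in\bigcup_m\Gamma_m$. By Lemma 2.2, this set is dense in $B^*$.

In (2.5), take $\nu$ carried by the extreme points of $K(f,E)$. These lie in $\Gamma_N$, so the integral tends to $0$ by dominated convergence. As $\epsilon$ is arbitrary,

$$\limsup_np_n(f)\le q(f),\qquad f\in B^*. \tag{2.8}$$

Fix $f\in B^*$ and take $g$ in the dense set on which $\beta_n[g]\to0$. By (2.6) and (2.8),

$$\limsup_n\beta_n[f]\le(4+2L)\,q\big((f-g)/2\big)+2\sup_nP_n\{\|x\|>L\}.$$

Let $g\to f$ and then $L\to\infty$. This gives $\beta_n[f]\to0$ for all $f\in B^*$. By the Cramér–Wold theorem, $\beta_n[T]\to0$ in (2.7). The terms $\beta_n[d_{c_i}]$ tend to $0$ by hypothesis. Hence $\limsup\beta(P_n,P)\le8\epsilon$ for every $\epsilon>0$. ∎

**Remark 2.1.** The last paragraph uses only three facts: (0.1), (2.8), and $\beta_n[g]\to0$ on a dense subset of $B^*$.

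### (ii) Balls alone

**Theorem 2.2.** *Let $P_n,P$ be Borel probabilities on a separable Banach space $X$, satisfying* (0.1). *Then $P_n\Rightarrow P$ in each of the following cases.*

(a) *$X$ is weakly sequentially complete.*

(b) *The norm is Gâteaux differentiable away from $0$.*

(c) *Every sequence in $B^*$ that converges weak\* to a point of norm one converges in norm.*

(d) *$X=C(K)$ with the supremum norm, where $K$ is compact metric.*

(e) *$X$ is arbitrary, and $\{P_n\}$ is uniformly tight for the weak topology of $X$.*

Case (a) includes all reflexive spaces, $L^1$, the trace class, and their closed subspaces, each with any equivalent norm. Case (c) includes $c_0$.

The new difficulty is that the limit in Lemma 2.1 cannot simply be interchanged with the limit in $n$. We show by a category argument that the interchange is valid for a dense family of faces.

**Proof.** If $\dim X<\infty$, the sequence is tight, and Theorem 2.1 identifies every limit point as $P$. So let $\dim X=\infty$. It suffices to show that each subsequence has a further subsequence converging to $P$. We pass to subsequences without relabeling.

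Let $\xi_n,\xi$ have laws $P_n,P$, and put $y_n=\xi_n/(1+\|\xi_n\|)$. By (0.1), $d_c(\xi_n)\Rightarrow d_c(\xi)$ for each $c$. In particular, $\{\|\xi_n\|\}$ is tight.

*Step 1: the asymptotic oscillation.* Fix a countable base $\mathbf U$ of $B^*$. We may assume that

$$w(U)=\lim_n\mathbb E\operatorname{osc}(y_n,U)$$

exists for every $U\in\mathbf U$. Put $w(f)=\inf\{w(U):f\in U\in\mathbf U\}$. This function takes values in $[0,2]$ and is upper semicontinuous.

It is also concave. Indeed, a basic neighborhood $U$ of $tf_1+(1-t)f_2$ contains $tU_1+(1-t)U_2$ for some basic neighborhoods $U_i$ of $f_i$, and then

$$\operatorname{osc}(x,U)\ge t\operatorname{osc}(x,U_1)+(1-t)\operatorname{osc}(x,U_2).$$

*Step 2: $w$ vanishes at every extreme point $g$ of $B^*$.* Apply Lemma 2.1 to $G=\{g\}$. Let $\theta(t)=(-M)\vee(t\wedge M)$, and put

$$\Phi(x)=\theta(a(x)+\epsilon)+\theta(a(-x)+\epsilon).$$

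Each summand is a bounded continuous function of a single distance. Hence $P_n\Phi\to P\Phi$.

Since $\theta$ is odd and nondecreasing, (2.2) gives

$$\Phi(x)\ge\theta\Big(\sup_{f\in U}f(x)\Big)-\theta\Big(\inf_{f\in U}f(x)\Big)\ge\operatorname{osc}(x,U)\,1\{\|x\|\le M\}.$$

For $\|x\|\le L$ it also gives $\Phi(x)\le\operatorname{osc}(x,V)+2\epsilon$. Therefore

$$w(g)\le\mathbb E[\operatorname{osc}(\xi,V)\wedge2M]+2\epsilon+2MP\{\|x\|>L\}+2\sup_nP_n\{\|x\|>M\}.$$

Let $V\downarrow\{g\}$, $\epsilon\downarrow0$, $L\uparrow\infty$, and finally $M\uparrow\infty$.

*Step 3: $w$ vanishes on a dense set.* We use the generic continuity argument of Fort (1951). Let $\mathbf M$ be the compact metrizable space of probabilities on $B^*$, and let $r:\mathbf M\to B^*$ be the barycenter map, which is continuous.

For $W$ in a countable base of $\mathbf M$, the set $r(\overline W)$ is closed, so its boundary in $B^*$ is nowhere dense. By Baire's theorem, the points outside all these boundaries are dense. Let $f$ be such a point. Then $r(O)$ is a neighborhood of $f$ whenever $O\subset\mathbf M$ is open and $f\in r(O)$.

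Write $f=r(\mu)$ with $\mu$ carried by the extreme points, and fix $\epsilon>0$. By Step 2 and inner regularity, there are $U_1,\dots,U_k\in\mathbf U$ and continuous functions $\phi_j\ge0$, supported in $U_j$, such that

$$w(U_j)<\epsilon,\qquad \sum\phi_j\le1,\qquad \sum\mu\phi_j>1-\epsilon.$$

Let $O=\{\nu:\sum|\nu\phi_j-\mu\phi_j|<\epsilon\}$, and fix points $g_j\in U_j$. For $\nu\in O$ and $\|x\|\le1$,

$$\begin{aligned}\Big|r(\nu)(x)-\sum(\mu\phi_j)g_j(x)\Big|&\le\nu\Big(1-\sum\phi_j\Big)+\sum(\nu\phi_j)\operatorname{osc}(x,U_j)+\epsilon\\&\le5\epsilon+\sum(\mu\phi_j)\operatorname{osc}(x,U_j).\end{aligned}$$

Twice the right side bounds $\operatorname{osc}(x,r(O))$. Put $x=y_n$ and take expectations. Since $r(O)$ is a neighborhood of $f$, we obtain $w(f)\le12\epsilon$. Thus $w(f)=0$.

*Step 4: interchange of limits.* Let $\Lambda$ be the set of $g$ such that $w(g)=0$ and $g$ is a relative interior point of an $m$-face, for some $m$. By Step 2, $\Lambda$ contains all extreme points of $B^*$.

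The set $\Lambda$ is dense. To see this, let $w(f)=0$ and let $E$ be finite dimensional. Represent $f$ by a probability $\nu$ on the extreme points of $K(f,E)$. Jensen's inequality for upper semicontinuous concave functions gives $\int w\,d\nu\le w(f)=0$. So, by Lemma 2.2, some $g\in\Lambda$ agrees with $f$ on $E$. Density now follows from Step 3.

We claim that

$$g(\xi_n)\Rightarrow g(\xi),\qquad g\in\Lambda. \tag{2.9}$$

Let $G$ be the $m$-face that has $g$ as a relative interior point. There is $t\in(0,1)$ such that $(g-tg_1)/(1-t)\in G$ for all $g_1\in G$. Hence $g+t(g_2-g_1)\in B^*$ for all $g_1\in G$ and $g_2\in B^*$.

Given a basic neighborhood $U'$ of $g$, the set

$$V=\{g_2\in B^*:g+t(g_2-g_1)\in U'\text{ for some }g_1\in G\}$$

is open and contains $G$. Moreover, $h_V\le h_G+\operatorname{osc}(\cdot,U')/t$. Lemma 2.1 therefore provides $a=d_c-b$ with

$$|a(x)-h_G(x)|\le\epsilon+\operatorname{osc}(x,U')/t,\qquad \|x\|\le L.$$

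Fix $z\in X$, and note that

$$\operatorname{osc}(\xi_n-z,U')\le(1+\|\xi_n\|)\operatorname{osc}(y_n,U')+\operatorname{osc}(z,U').$$

Let $\eta>0$. Because $w(g)=0$ and the norms are tight, we can choose $U'$, $\epsilon$ and $L$ so that

$$\limsup_n\Pr\{|a(\xi_n-z)-h_G(\xi_n-z)|>\eta\}\le\eta.$$

We can arrange the same bound for $\xi$, since $\operatorname{osc}(\xi-z,U')\to0$ as $U'\downarrow\{g\}$. By (0.1), $a(\xi_n-z)\Rightarrow a(\xi-z)$. As $\eta$ is arbitrary, $h_G(\xi_n-z)\Rightarrow h_G(\xi-z)$. Lemma 2.3 and (2.3) now give (2.9).

*Step 5: proof of* (2.8). By Remark 2.1, this is all that remains. Fix $f\in B^*$, and consider the Bochner integrals

$$v_n=\mathbb E[\operatorname{sign}(f(\xi_n))\,y_n]\in X.$$

They satisfy $\|v_n\|\le1$ and $f(v_n)=p_n(f)$. For $g\in B^*$ and $U\in\mathbf U$,

$$|g(v_n)|\le P_n(|g|\wedge1),\qquad \operatorname{osc}(v_n,U)\le\mathbb E\operatorname{osc}(y_n,U). \tag{2.10}$$

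Choose a subsequence along which $p_n(f)$ tends to its upper limit and $g(v_n)$ converges for all $g$ in a countable dense subset of $B^*$. By Step 2 and (2.10), $g(v_n)$ then converges at every extreme point. By Choquet's theorem and dominated convergence, it converges for all $g\in B^*$. (This is Rainwater's argument; see Phelps (2001).)

The limit is an element $v\in X^{**}$. By (2.10), its restriction to $B^*$ is continuous at every extreme point. By (2.9) and (2.10),

$$|v(g)|\le q(g),\qquad g\in\Lambda. \tag{2.11}$$

We need this inequality at $g=f$. If $v\in X$, it follows from the density of $\Lambda$. This settles three of the cases.

* In case (a), $v\in X$ by the definition of weak sequential completeness.
* In case (d), the point masses $\delta_s$ are extreme, so $s\mapsto v(\delta_s)$ is continuous. The $v_n$ converge to this function boundedly and pointwise, hence weakly. Thus $v\in X$.
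* In case (e), choose a weakly compact set with $P_n$-measure at least $1-\eta$ for all $n$. Its closed absolutely convex hull is weakly compact by Krein's theorem. Every $v_n$, and hence $v$, is within $\eta$ of this hull. As $\eta$ is arbitrary, $v\in X$.

In the other two cases the norm closure of $\Lambda$ contains the unit sphere. In case (c), this follows from weak* density. In case (b), every norm attaining functional of norm one is extreme, and these are norm dense in the sphere by the Bishop–Phelps theorem. So (2.11) holds on the sphere. It extends to $B^*$ because $q(tg)\ge tq(g)$ for $0\le t\le1$. ∎

## 3. Stability Uniformly over Banach Spaces

Let $\kappa$ map $(0,1)$ into the positive integers. Say that $P$ is *$\kappa$-tight* if, for each $\epsilon\in(0,1)$, it has an $\epsilon$-net of at most $\kappa(\epsilon)$ points, each of norm at most $\kappa(\epsilon)$. Every $P$ is $\kappa$-tight for some $\kappa$.

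**Theorem 3.1.** *For every $\kappa$ and $\eta>0$ there is $\delta=\delta(\kappa,\eta)>0$ with the following property. If $X$ is any separable Banach space, $P$ is a $\kappa$-tight probability on $X$, and $Q$ is any Borel probability on $X$, then*

$$\rho(P,Q)\le\delta\quad\text{implies}\quad\beta(P,Q)\le\eta.$$

*The same holds, for a suitable $\delta$, with $D$ in place of $\rho$.*

**Proof.** By (1.2), it suffices to treat $\rho$. If the assertion fails, there are spaces $X_n$, carrying $\kappa$-tight probabilities $P_n$ and probabilities $Q_n$, such that $\rho(P_n,Q_n)\to0$ and $\beta(P_n,Q_n)>\eta$. A subscript $n$ will refer to the triple $(X_n,P_n,Q_n)$. The laws of the norm are tight under the $P_n$, and therefore also under the $Q_n$.

First, for each $m$,

$$\sup\{\beta_n[g]:g\in\Gamma_m(X_n)\}\to0. \tag{3.1}$$

Indeed, take any $m$-faces $G_n$, with coordinates $\pi_n,A_n$ as in (2.3). We may assume that $d$ is constant. The laws of $\pi_n$ under both measures are tight. Since $\pi_n$ is onto, Lemma 2.1 and (2.1) verify the hypothesis of Lemma 2.3. Hence $\beta_n[\pi_n]\to0$, and (2.3) gives (3.1).

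Let $E_n$ be the span of an $\epsilon$-net for $P_n$ with $N=\kappa(\epsilon)$ points, repetitions being allowed. Apply (2.5) with a measure on the extreme points of $K(f,E_n)$. Lemma 2.2 and (3.1) show that the integral tends to $0$ uniformly in $f$. Since $\epsilon$ is arbitrary,

$$\limsup_n\sup_{f\in B_n^*}\big(p_n(f)-q_n(f)\big)\le0.$$

Next apply (2.6) with $g$ extreme in $K(f,E_n)$. This gives

$$\limsup_n\sup_{f\in B_n^*}\beta_n[f]\le2\epsilon(4+2L)+2\sup_nQ_n\{\|x\|>L\}.$$

Letting $\epsilon\downarrow0$ and then $L\uparrow\infty$, we find that $\sup_f\beta_n[f]\to0$.

Finally, use (2.7) with $N=\kappa(\epsilon)$ and $M=\kappa(\epsilon/N)$. The maps $T_n$ take values in the fixed space $R^{NM}$, and their laws are tight. For each $t\ne0$, the functional $t\cdot T_n/\sum|t_{ij}|$ belongs to $B_n^*$. Hence the difference of the two characteristic functions of $T_n$ tends to $0$ pointwise, and so $\beta_n[T_n]\to0$.

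Thus $\limsup\beta(P_n,Q_n)\le8\epsilon$ for all $\epsilon\in(0,1)$, a contradiction. ∎

**Remark 3.1.** The dependence on $\kappa$ cannot be removed, even for measures on the unit ball of $\ell^2$. Let $P$ be uniform on $e_1,\dots,e_N$, and let $Q$ be uniform on $e_{N+1},\dots,e_{2N}$. Then $\beta(P,Q)\ge1$. On the other hand,

$$\Big|\|e_i-c\|-(1+\|c\|^2)^{1/2}\Big|\le2|c_i|(1+\|c\|^2)^{-1/2},$$

so $\rho(P,Q)\le4/\sqrt N$.

**Remark 3.2.** The proof uses compactness in Lemma 2.3 and gives no explicit value of $\delta$.

## 4. Applications

**Example 4.1.** *Pólya classes for tests by balls.* Let $X$ satisfy one of (a)–(d) in Theorem 2.2, and let $\mathbf F^*$ consist of the indicators of the $P$-continuity balls. Convergence on $\mathbf F^*$ is then equivalent to weak convergence. So the question of Bickel and Millar has a complete answer for this test class: its Pólya classes are exactly the $P$-uniformity classes of Billingsley and Topsøe. By Theorem 2.1, the same holds in every $X$ if the tests are the sets $\{h\le r\}$ with $h\in\mathbf H$ and $P\{h=r\}=0$.

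**Example 4.2.** *Pólya's theorem for balls.* Say that $P$ is *continuous along* $u\ne0$ if it vanishes on every closed set that meets each line parallel to $u$ in at most two points. The law of $\zeta+Zu$ has this property whenever $Z$ is real, atomless and independent of $\zeta$. This includes every Gaussian law other than a point mass.

**Proposition 4.1.** *Let $X$ be separable and uniformly convex, and let $P$ be continuous along some $u\neq0$. If $P_n(B)\to P(B)$ for every closed ball $B$, then, for each finite $r_0$, the convergence is uniform over all closed balls of radius at most $r_0$.*

**Proof.** The space is reflexive, so $P_n\Rightarrow P$ by Theorem 2.2. Suppose that, along a subsequence, the discrepancy stays bounded away from $0$ on balls with centers $c_n$ and radii $r_n\le r_0$. By tightness, the centers are bounded. We may therefore assume that $r_n\to r$ and that $d_{c_n}\to\tau$ uniformly on compact sets.

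The function $\tau$ is convex and continuous. Uniform convexity gives $\tau((x+y)/2)<\tau(x)\vee\tau(y)$ for $x\ne y$. Hence $\{\tau=r\}$ meets each line in at most two points, and so is $P$-null. Under both $P_n$ and $P$, the law of $d_{c_n}-r_n$ converges to the $P$-law of $\tau-r$. Both ball probabilities therefore tend to $P\{\tau\le r\}$, a contradiction. ∎

This subsequence argument follows Propositions 2.2 and 2.3 of Bickel and Millar. Their Illustration 4.3 assumes weak convergence and a compact set of centers. In the present setting, neither is needed.

**Example 4.3.** *Estimation and goodness of fit.* Let $X$ be any separable Banach space, and let $\hat P_n$ be the empirical measure of an i.i.d. sample.

Suppose the sample has law $P$. Choose $\tilde P_n$ to minimize $\rho(\cdot,\hat P_n)$ within $1/n$ over an arbitrary model containing $P$. By Varadarajan (1958),

$$\rho(\tilde P_n,P)\le2\beta(\hat P_n,P)+1/n\to0\quad\text{a.s.}$$

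Theorem 2.1 gives $\tilde P_n\Rightarrow P$ a.s. The model need not be tight.

Now test a $\kappa$-tight hypothesis $P$ by rejecting when $\rho(\hat P_n,P)>\delta=\delta(\kappa,\eta)$. Under $P$, replacing each BL function by its values on a $\gamma$-net gives

$$\mathbb E\beta(\hat P_n,P)\le4\gamma+\sqrt{\kappa(\gamma)/n}.$$

So the level is at most $\delta^{-1}\inf_\gamma\{4\gamma+\sqrt{\kappa(\gamma)/n}\}$.

If instead the true law $Q$ satisfies $\beta(P,Q)>2\eta$, choose $\varphi\in\mathrm{BL}$ with $Q\varphi-P\varphi>2\eta$. By Theorem 3.1, acceptance forces $\hat P_n\varphi<Q\varphi-\eta$. By Hoeffding's inequality, this has probability at most $e^{-n\eta^2/2}$. Both error bounds tend to $0$, and neither involves the space or the alternative.

**Example 4.4.** *Approximation by radial functions.* Theorem 3.1 has a dual consequence.

**Proposition 4.2.** *For every $\kappa$ and $\epsilon>0$ there are constants $C$ and $M$ with the following property. For any separable Banach space, any $\kappa$-tight $P$ on it, and any $\varphi\in\mathrm{BL}$, there are centers $c_i$ and BL functions $\psi_i$ on the line such that*

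$$P\Big|\varphi-\frac CM\sum_{i=1}^M\psi_i\circ d_{c_i}\Big|\le2\epsilon.$$

**Proof.** Let $\mathbf R=\{\psi\circ d_c:\psi\in\mathrm{BL},\ c\in X\}$. This class is symmetric and contains the constant $1$. Put $C=\max\{1,1/\delta(\kappa,\epsilon/3)\}$.

Suppose the $L^1(P)$ distance from $\varphi$ to $C\operatorname{conv}\mathbf R$ exceeds $\epsilon$. By the Hahn–Banach theorem, there is a function $k$ with $|k|\le1$ and

$$P(k\varphi)\ge\epsilon+Cs,\qquad\text{where } s=\sup_{r\in\mathbf R}|P(kr)|.$$

Then $|Pk|\le s\le1/C$. The probability $Q$ with $P$-density $1+(k-Pk)/2$ satisfies $\rho(P,Q)\le s$ and $Q\varphi-P\varphi\ge\epsilon/2$. This contradicts Theorem 3.1.

Hence some element of $C\operatorname{conv}\mathbf R$ is within $3\epsilon/2$ of $\varphi$. Following Maurey's sampling argument, draw $M\ge4C^2/\epsilon^2$ terms independently according to its weights. The expected additional error is at most $C/\sqrt M\le\epsilon/2$. ∎
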